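# Comparison of Secrets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A *secret* is a characteristic of which a signal about a payoff-relevant state must be independent. One secret is *cheaper* than another if protecting it instead leaves every decision-maker weakly better off. We study this order for finitely many states and finite-valued secrets. Two secrets are equally costly if and only if they are Blackwell equivalent. Yet with three or more states, a secret can be cheaper than another under every prior without being a garbling of any number of copies of it. Our main result concerns long records of conditionally independent observations, with positive likelihoods that distinguish all states. We find the exact asymptotic rate at which one kind of observation can be exchanged for another without raising the cost of privacy under any prior. The rate depends only on pairwise and one-against-the-rest Rényi divergences, and it equals the rate for two-action problems. With three or more states, it can exceed Blackwell's rate by an arbitrary factor. In contrast, a ranking that holds in arbitrarily large populations of independent individuals must come from a garbling.

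**Keywords:** Privacy-preserving signal, comparison of experiments, quantile signal, optimal transport, large samples.

**JEL classification:** C11, D63, D82, D83.

## 1 Introduction

A privacy rule has to specify what is protected. Strack and Yang (2024) take this choice as given and characterize the signals that are independent of the protected characteristic. We ask how the choice itself matters: when is one characteristic less costly to protect than another, whatever decision has to be made?

Consider a bank whose applicants are of three risk types, and a regulator who will require loan decisions to be independent of one of two characteristics. It is natural to expect the characteristic that says more about the type to be the costlier one. Indeed, a garbling of a characteristic is always cheaper to protect, and with two types the converse follows from He, Sandomirskiy and Tamuz (2023). With three types the converse fails. Suppose the first characteristic reveals the type half of the time and is otherwise blank, while the second always eliminates one of the two wrong types at random. The second cannot be simulated from any number of draws of the first. Nevertheless, it is cheaper to protect, for every objective of the bank and every distribution of types.

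We call protected characteristics *secrets*, and assume throughout that states and secrets take finitely many values. The order "cheaper than" lies between two simpler orders. The stronger one is garbling. The weaker one compares the posterior probability of one event at a time, and amounts to comparing the *quantile signals* of Strack and Yang. With three or more states, the three orders are distinct. Theorem 1 shows that the costs of privacy still identify a secret up to Blackwell equivalence. Theorem 2 shows that a binary secret is cheaper than another secret exactly when the event-by-event comparison holds.

Our main result, Theorem 3, concerns secrets that are long records, such as browsing or location histories. A record consists of conditionally independent observations of the state, with positive likelihoods that distinguish all states. We ask how many observations of one kind can be protected in place of $k$ observations of another, at no greater cost in any problem and under any prior. For large $k$ the answer is $\rho k+o(k)$, with an explicit formula for $\rho$. The formula omits an entire family of divergences that govern large-sample Blackwell dominance. It also shows that two-action problems determine the rate for all problems.

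Theorem 4 shows that a different limit selects the other order. If a joint signal about many independent individuals must protect all of their secrets, only garblings remain cheaper as the population grows.

**Related Literature** The closest work is Strack and Yang (2024) and He et al. (2023). The latter settle the comparison for two states (see §5.1). Ercan (2026) determines when a fixed secret admits a Blackwell-greatest privacy-preserving signal. Xu and Zhao (2025) relax the independence constraint, and Cavounidis, Furlan and Georgiadis-Harris (2025) add side information. Van Rooyen (2026) compares data sources under a fixed constraint. We instead hold the payoff-relevant state fixed and compare constraints. The transport formula for the value of a single constraint is familiar from fair prediction (Le Gouic, Loubes and Rigollet 2020; Xian, Yin and Zhao 2023).

Large-sample Blackwell dominance is studied by Mu, Pomatto, Strack and Tamuz (2021) for two states, and by Farooq, Fritz, Haapasalo and Tomamichel (2024) for many. The proof of Theorem 3 follows the method of the latter paper and relies on a theorem of Fritz (2021). The new step is to determine which of their divergences remain monotone for the privacy order. Two-action comparisons of experiments go back to Blackwell (1953); see also Torgersen (1991). Examples 2 and 3 use a configuration familiar from that literature.

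## 2 Model

**States and Secrets** The state $x$ lies in a finite set $X$ with $|X|=n\ge2$ and has a full-support prior $\lambda$. A *secret* is a finite-valued random variable $\theta$. Each realization $t$ has a *likelihood vector* $L=(\mathbb P[\theta=t\mid x])_{x\in X}$, and $\sum_{L\in\theta}$ denotes the sum over realizations. The posterior over $X$ given $\theta$ is $p_\theta$.

A secret $\theta'$ is a *garbling* of $\theta$ if its likelihoods are obtained by passing $\theta$ through a stochastic matrix. Two secrets are *Blackwell equivalent* if each is a garbling of the other, or equivalently, if their posteriors have the same distribution.

**Signals** A signal is a finite-valued random variable whose distribution may depend on $(x,\theta)$ in any way. It is *privacy-preserving for $\theta$* if it is independent of $\theta$.

A decision problem consists of a finite action set $A$ and a payoff $u:X\times A\to\mathbb R$. Payoffs depend on the state but not on the secret, so the same problem can be evaluated under different secrets. A best response to a privacy-preserving signal is itself privacy-preserving. Hence the optimal value is
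$$V_\theta(u):=\max\{\mathbb E[u(x,a)]:\ a\text{ is an $A$-valued signal independent of }\theta\}.$$

**Definition 1** (Cheaper Secrets)**.** A secret $\theta'$ is *cheaper* than $\theta$ at $\lambda$ if $V_{\theta'}(u)\ge V_\theta(u)$ for every decision problem.

**Definition 2** (Eventwise Order)**.** A secret $\theta'$ is *eventwise below* $\theta$ at $\lambda$ if, for every $S\subseteq X$, the random variable $p_{\theta'}(S)$ is a mean-preserving contraction of $p_\theta(S)$.

Unlike garbling, both relations depend on the prior. We say that they hold *at every prior* if they hold for all full-support $\lambda$, with likelihoods held fixed.

**Remark 1** (Non-Discrimination)**.** $V_\theta(u)$ is the best payoff attainable under demographic parity with respect to $\theta$. Definition 1 thus compares two alternative regulations, each of which protects one characteristic.

## 3 Characterization of Cheaper Secrets

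For a decision problem $(u,A)$ and a distribution of actions $\pi\in\Delta(A)$, define the *transport function*
$$T_{u,\pi}(p):=\max\{\mathbb E[u(x,a)]:\ x\sim p,\ a\sim\pi\},\qquad p\in\Delta(X),$$
where the maximum is over couplings. It is concave in $p$. Proofs omitted from the text are in the Appendix.

**Lemma 1.** *The following are equivalent:*

*(i) $\theta'$ is cheaper than $\theta$.*

*(ii) For every signal $s$ that is privacy-preserving for $\theta$, there is a signal $s'$ that is privacy-preserving for $\theta'$ such that $(x,s')$ and $(x,s)$ have the same distribution.*

*(iii) $\mathbb E[T(p_{\theta'})]\ge\mathbb E[T(p_\theta)]$ for every transport function $T$.*

Blackwell's order tests with all concave functions, and the privacy order tests only with transport functions. The question is how rich this smaller class is.

**Quantile Signals** For a statistic $\phi:X\to\mathbb R$, the $\phi$-quantile signal of Strack and Yang reports the rank of $\phi(x)$ in its distribution conditional on $\theta$, with ties broken at random.

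**Lemma 2.** *The following are equivalent:*

*(i) $\theta'$ is eventwise below $\theta$.*

*(ii) $V_{\theta'}\ge V_\theta$ in every two-action problem.*

*(iii) For every $\phi$, the posterior mean of $\phi$ under the $\phi$-quantile signal for $\theta'$ is a mean-preserving spread of that for $\theta$.*

*These conditions hold at every prior if and only if*
$$\sum_{L\in\theta'}(w\cdot L)^+\le\sum_{L\in\theta}(w\cdot L)^+\quad\text{for all }w\in\mathbb R^X.\tag{1}$$

Together, the two lemmas give
$$\text{garbling}\ \Longrightarrow\ \text{cheaper}\ \Longrightarrow\ \text{eventwise below}.\tag{2}$$
With two states, the outer relations coincide, and hence all three do.

**Rotated Quantile Signals** Fix events $S_1\supseteq\dots\supseteq S_K$ and numbers $1\ge c_1\ge\dots\ge c_K\ge0$. Let $\gamma(x)$ be the number of these events that contain $x$. A decision-maker picks a level $a\in\{0,\dots,K\}$ and loses one unit if $a<\gamma(x)$. The distribution of levels is fixed by $\mathbb P[a\ge k]=c_k$.

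**Lemma 3.** *The transport function of this problem is $-\Psi$, where*
$$\Psi(p):=\max\Big\{0,\ \max_k\big(p(S_k)-c_k\big)\Big\}.\tag{3}$$

This is a classical coupling bound (see Rüschendorf 1982). It is attained by rotating a quantile signal around the unit circle by $\Psi(p_\theta)$. Unlike the tests in Lemma 2, $\Psi$ involves several events jointly, which is enough to recover the secret.

**Theorem 1** (Identification)**.** *At any prior, $V_\theta(u)=V_{\theta'}(u)$ for every decision problem if and only if $\theta$ and $\theta'$ are Blackwell equivalent.*

Thus "cheaper than" is a partial order on Blackwell equivalence classes. It takes a simple form when the cheaper secret is binary.

**Theorem 2** (Binary Secrets)**.** *Suppose that $\theta'$ takes two values, and let $\theta$ be any secret.*

*(i) $\theta'$ is cheaper than $\theta$ at $\lambda$ if and only if it is eventwise below $\theta$ at $\lambda$.*

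*(ii) $\theta'$ is cheaper than $\theta$ at every prior if and only if it is a garbling of $\theta$.*

Part (i) is an application of the max-flow min-cut theorem.

**Example 1** (Protecting the Middle)**.** Applicants are of low, medium or high quality with equal probability. The secret $\theta$ induces the posteriors $(\frac12,0,\frac12)$ and $(\frac16,\frac23,\frac16)$, each with probability $\frac12$. The secret $\theta'$ induces $(\frac12,\frac13,\frac16)$ and $(\frac16,\frac13,\frac12)$, each with probability $\frac12$.

The probability of "low" has the same distribution under both secrets, and so does that of "high." The probability of "medium" is constant under $\theta'$. By Theorem 2, $\theta'$ is cheaper. This is so although $\theta'$ helps to tell high from low quality and $\theta$ does not.

**Corollary 1.** *Given a rational prior and two binary secrets with rational likelihoods, deciding whether one is cheaper than the other is coNP-complete.*

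Garbling, by contrast, can be checked by linear programming. The next two examples show that neither part of Theorem 2 extends to secrets with three values.

**Example 2** (Cheaper at Every Prior)**.** Let $n\ge3$. The secret $\theta$ reveals $x$ with probability $\frac{n-2}{n-1}$ and is otherwise blank. The secret $\theta'$ is the unordered pair $\{x,y\}$, where $y$ is drawn uniformly from the other states.

Fix a prior and a signal $s$ independent of $\theta$, with distribution $\pi$. When $\theta$ reveals the state, $s$ has distribution $\pi$. When $\theta$ is blank, let $\sigma_x$ be the distribution of $s$ in state $x$, so that $\sum_x\lambda_x\sigma_x=\pi$. Overall, $s$ has distribution $\pi+(\sigma_x-\pi)/(n-1)$ in state $x$.

When the state is $x$ and $\theta'=\{x,y\}$, draw $s'$ from
$$\pi+\lambda_y(\sigma_x-\sigma_y).$$
This is a probability vector because $\lambda_y\sigma_y\le\pi$. Averaging over the two states in the pair, with weights proportional to $\lambda_x$ and $\lambda_y$, gives $\pi$. So $s'$ is independent of $\theta'$. Averaging over $y\ne x$ gives $\pi+(\sigma_x-\pi)/(n-1)$. By Lemma 1, $\theta'$ is cheaper at every prior.

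However, any number of conditionally independent draws of $\theta$ are all blank with positive probability in every state. Any garbling of them therefore has a realization that excludes no state, whereas every realization of $\theta'$ excludes one.

**Example 3** (Quantile Signals Can Mislead)**.** Let $R_1=(3,1,2)$, $R_2=(2,3,1)$ and $R_3=(1,2,3)$. The likelihood vectors of $\theta$ are $R_1,R_2,R_3$ and $R_1+R_2+R_3$, divided by $12$. Those of $\theta'$ are the three sums $R_i+R_j$, divided by $12$.

Hlawka's inequality $|a+b|+|a+c|+|b+c|\le|a|+|b|+|c|+|a+b+c|$ gives (1). So $\theta'$ is eventwise below $\theta$ at every prior. Now take the uniform prior, $S_1=\{2,3\}$, $S_2=\{3\}$ and $c=(\frac23,\frac13)$. Then $\mathbb E[\Psi(p_\theta)]=\frac1{36}$ and $\mathbb E[\Psi(p_{\theta'})]=\frac2{36}$. By Lemmas 1 and 3, $\theta'$ is not cheaper.

## 4 Large Samples

### 4.1 Long Records

Let $\theta^k$ be a record of $k$ draws of $\theta$ that are independent conditional on the state. A signal must now be independent of the whole record. Call a secret *regular* if all its likelihoods are positive and no two states induce the same distribution of it.

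For $\alpha\in\mathbb R^X$ with $\sum_x\alpha_x=1$, the Hellinger transform of $\theta$ is
$$H_\alpha(\theta):=\sum_{L\in\theta}\prod_{x}L_x^{\alpha_x}.$$
Its logarithm is, up to normalization, a multivariate Rényi divergence. Three families of weights matter:

- $\mathcal A_1$: exactly one coordinate is positive, and at least one is negative.
- $\mathcal A_2$: exactly two coordinates are positive, and the rest are zero.
- $\mathcal A_3$: at least three coordinates are positive, and the rest are zero.

The first family compares one state against the rest, and the second compares pairs of states. For a regular secret, $H_\alpha>1$ on $\mathcal A_1$ by Jensen's inequality, and $H_\alpha<1$ on the other two families by Hölder's inequality. Define
$$\rho(\theta,\theta'):=\inf_{\alpha\in\mathcal A_1\cup\mathcal A_2}\frac{\log H_\alpha(\theta)}{\log H_\alpha(\theta')}.\tag{4}$$

The following theorem is our main result.

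**Theorem 3** (Exchange Rate between Secrets)**.** *Let $\theta$ and $\theta'$ be regular, and let $\rho=\rho(\theta,\theta')$.*

*(i) If $0<r<\rho$, there is $k_0$ such that, for all $k\ge k_0$, the record $\theta'^{\lfloor rk\rfloor}$ is cheaper than $\theta^k$ at every prior.*

*(ii) If $m>\rho k$, there are a prior and a two-action problem in which $V_{\theta'^m}(u)<V_{\theta^k}(u)$.*

The threshold $k_0$ depends on neither the prior nor the decision problem. Since part (ii) needs only two actions, the reversal in Example 3 disappears in long records, up to an arbitrarily small fraction of the observations.

**Corollary 2.** *Suppose that $\theta$ and $\theta'$ are regular and that $\theta'$ is eventwise below $\theta$ at every prior. Then for each $r\in(0,1)$ and all large $k$, the record $\theta'^{\lfloor rk\rfloor}$ is cheaper than $\theta^k$ at every prior.*

The gap to garbling does not disappear. Farooq et al. (2024) show that the corresponding rate for garbling is the infimum in (4) taken over $\mathcal A_1\cup\mathcal A_2\cup\mathcal A_3$. The third family measures how often a record leaves three or more states plausible at once. Example 2 indicates why this is irrelevant for privacy: the information that can be sent when many states are plausible can be divided among realizations that each leave only two plausible. Dropping $\mathcal A_3$ can change the rate by any factor.

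**Proposition 1.** *For every $n\ge3$ and $\delta>0$, there are regular secrets such that $\rho(\theta,\theta')\ge1$, while $\theta'^m$ is a garbling of $\theta^k$ only if $m\le\delta k$.*

### 4.2 Many Individuals

Now consider $N$ individuals whose pairs $(x_i,\theta_i)$ are independent copies of $(x,\theta)$, at a fixed prior. Payoffs may depend on the whole profile of states, and a signal must be independent of the whole profile of secrets. Say that $\theta'$ is *cheaper for $N$ individuals* if Definition 1 holds in this problem.

For payoffs $\ell_0,\dots,\ell_{K-1}\in[0,1]^X$, let $W_\theta(\ell):=\mathbb E[\max_a\ell_a\cdot p_\theta]$ be the value of *observing* $\theta$. Let $\kappa:=\mathbb E\|p_\theta\|_2$, which is less than one unless $\theta$ reveals the state.

**Theorem 4** (Populations)**.**

*(i) If $\theta'$ is cheaper than $\theta$ for $N$ individuals, then for all $K$ and $\ell$,*
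$$W_{\theta'}(\ell)-W_\theta(\ell)\le\tfrac12K^{3/2}\kappa^N.$$
*Consequently, $\theta'$ is cheaper for infinitely many $N$ if and only if it is a garbling of $\theta$.*

*(ii) For every $n\ge3$, every prior and every $N$, there are binary secrets such that $\theta'$ is cheaper for $N$ individuals but is not a garbling of $\theta$.*

Intuitively, the states of the other individuals act as a randomization device inside the payoff function. This lets the tests in (3) approximate the value function of any decision problem. The argument is in the spirit of purification (Dvoretzky, Wald and Wolfowitz 1951) and of the auxiliary systems used to compare quantum experiments (Shmaya 2005).

## 5 Discussion

### 5.1 Relation to Private Private Information

For two states, He et al. (2023) show that each secret has a most informative privacy-preserving signal, its *conjugate*. Conjugation is an involution that reverses the Blackwell order, which yields both identification and the equivalence of "cheaper" with garbling. With more states, a most informative signal need not exist. Theorem 1 shows that identification survives this, and Example 2 shows that the equivalence does not.

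Because independence is symmetric, our order also applies to signals. Suppose that $s$ is privacy-preserving for $\theta$ and that $s'$, viewed as a secret, is cheaper than $s$. Lemma 1, with the roles of signal and secret exchanged, shows that the experiment $s'$ can also be realized independently of $\theta$. Feasible experiments about $x$ are therefore closed under more than garbling.

### 5.2 Limits of the Results

Theorem 3 determines the rate that is valid at all priors simultaneously. At one fixed prior, $\rho$ is a lower bound, and we do not determine the exact rate. The theorem also does not cover $r=\rho$ or likelihoods equal to zero, and its proof gives no bound on $k_0$.

## 6 Conclusion

With three or more states, ranking characteristics by the cost of protecting them differs from ranking them by informativeness, although the costs identify the information. For long regular records compared across all priors, two-action problems determine the exchange rate. For large populations, Blackwell's order returns. Finding the exchange rate at a fixed prior remains open.

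## Appendix

**Proof of Lemma 1.** Let $\mathcal M_\theta(A)$ be the set of distributions of $(x,a)$ for which $a$ is independent of $\theta$. It is a polytope with support function $V_\theta$. Hence (i) holds if and only if $\mathcal M_\theta(A)\subseteq\mathcal M_{\theta'}(A)$ for all $A$, which is (ii).

An action is independent of $\theta$ and has distribution $\pi$ exactly when, given each realization of $\theta$, the pair $(x,a)$ is a coupling of $p_\theta$ and $\pi$. So $\mathbb E[T_{u,\pi}(p_\theta)]$ is the maximal payoff over the elements of $\mathcal M_\theta(A)$ with marginal $\pi$. Thus (ii) implies (iii), and maximizing over $\pi$ shows that (iii) implies (i). The same argument applies to each fixed $A$. □

**Proof of Lemma 2.** Let $A=\{0,1\}$, $\phi=u(\cdot,1)-u(\cdot,0)$ and $c=\pi(1)$. Let $F_p^{-1}$ be the quantile function of $\phi$ under $p$. Then
$$T_{u,\pi}(p)-u(\cdot,0)\cdot p=\int_{1-c}^1F_p^{-1}(q)\,dq=c\min\phi+\int_{\min\phi}^\infty\min\{p(\phi>v),c\}\,dv.$$
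The posterior mean of $\phi$ under the quantile signal has quantile function $q\mapsto\mathbb E[F_{p_\theta}^{-1}(q)]$. The first equality and Lemma 1 for two actions therefore show that (ii) and (iii) are equivalent. The second equality shows that (i) implies (ii). Taking $\phi=\mathbf 1_S$ gives the converse.

Finally, $\mathbb E[(p_\theta(S)-c)^+]=\sum_{L\in\theta}(w\cdot L)^+$ for $w_x=\lambda_x(\mathbf 1_S(x)-c)$. Up to scale, every $w$ without zero coordinates arises in this way: take $c=\frac12$, $\lambda\propto|w|$ and $S=\{w>0\}$. Continuity gives (1). □

**Proof of Lemma 3.** Under any coupling, $\mathbb P[a<\gamma]\ge\mathbb P[\gamma\ge k]-\mathbb P[a\ge k]=p(S_k)-c_k$ for all $k$.

Conversely, couple $x\sim p$ with a uniform $q\in[0,1)$ so that $\gamma(x)\ge k$ exactly when $q<p(S_k)$. Let $q'=q-\Psi(p)\bmod1$ and $a=\#\{k:q'<c_k\}$. Then $a$ has the required distribution. If $q\ge\Psi(p)$ and $\gamma\ge k$, then $q'<p(S_k)-\Psi(p)\le c_k$, so $a\ge k$. Hence $\mathbb P[a<\gamma]\le\Psi(p)$. □

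**Proof of Theorem 1.** Sufficiency follows from (2). For necessity, label the states $1,\dots,n$, and let $S_k=\{k+1,\dots,n\}$ and $Y_k=p_\theta(S_k)$ for $k<n$. By Lemmas 1 and 3, the values $V_\theta$ determine $\mathbb E[\Psi(p_\theta)]$ for every subchain of these events and every admissible $c$.

Let $c$ be nonincreasing with entries in $[0,1)$. The right derivative at $\tau=0$ of
$$\mathbb E\big[\max\{0,\max_k(Y_k-c_k-\tau)\}\big]$$
is $-\mathbb P[Y_k>c_k\text{ for some }k]$. This is the step by which choice probabilities are recovered from expected surplus (McFadden 1981).

Now let $c$ be an arbitrary nonnegative vector. Since $Y$ is nonincreasing in $k$, the event $\{Y\le c\}$ is unchanged if we replace $c_k$ by $\min_{j\le k}c_j$ and drop the indices with $c_k\ge1$. Hence $V_\theta$ determines the joint distribution function of $Y$, and so the distribution of $p_\theta$. □

**Proof of Theorem 2.** (i) Necessity follows from (2). For sufficiency, let $\theta'$ induce the posteriors $p_1$ and $p_2$ with probabilities $b$ and $1-b$. Take $\mu\in\mathcal M_\theta(A)$ with action marginal $\pi$. For $S\subseteq X$ and $B\subseteq A$,
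$$\mu(S\times B)\le\mathbb E[\min\{p_\theta(S),\pi(B)\}]\le\mathbb E[\min\{p_{\theta'}(S),\pi(B)\}]\le b\,\pi(B)+(1-b)p_2(S).$$
Since $\mu(S\times A)=b\,p_1(S)+(1-b)p_2(S)$, it follows that
$$\mu(S\times B^c)+b\,\pi(B)\ge b\,p_1(S).\tag{A.1}$$

Consider the network with capacity $b\,p_1(x)$ from a source to $x$, capacity $\mu(x,a)$ from $x$ to $a$, and capacity $b\,\pi(a)$ from $a$ to a sink. The cut whose source side contains exactly $S$ and $B$ has capacity $b\,p_1(S^c)+\mu(S\times B^c)+b\,\pi(B)$. By (A.1), this is at least $b$.

So there is a flow of value $b$, that is, a matrix $0\le f\le\mu$ with marginals $b\,p_1$ and $b\,\pi$. Then $\mu-f$ has marginals $(1-b)p_2$ and $(1-b)\pi$. Assigning $f$ and $\mu-f$ to the two realizations of $\theta'$ shows that $\mu\in\mathcal M_{\theta'}(A)$.

(ii) Sufficiency follows from (2). Conversely, let $M$ be the first likelihood vector of $\theta'$. By (1), $w\cdot M\le\sum_{L\in\theta}(w\cdot L)^+$ for all $w$. The right side is the support function of $\{\sum_{L\in\theta}g_LL:0\le g_L\le1\}$. So $M=\sum_Lg_LL$ for some such $g$, which defines a garbling. □

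**Proof of Corollary 1.** By Theorem 2, an event certifies a negative answer, so the problem is in coNP.

For hardness, take a subset-sum instance with positive integers $w_1,\dots,w_j$, total $W$, and target $0<t<W$. Let $n=j+2$ and let $\lambda$ be uniform. Put
$$z=\frac{(-t,\,t-W,\,w_1,\dots,w_j)}{nW},\qquad z'=\frac{(1,-1,0,\dots,0)}{nW}.$$
Let $\theta$ and $\theta'$ induce the equally likely posteriors $\lambda\pm z$ and $\lambda\pm z'$. Then $\theta'$ is cheaper if and only if $|z'(S)|\le|z(S)|$ for all $S$. This fails exactly when $z(S)=0$ for some $S$ that separates the first two states, that is, when some subset of the $w_i$ sums to $t$. □

### Long Records

Let $\mathcal S$ be the set of finite lists (multisets) of vectors in $(0,\infty)^X$. The sum of two lists is their union, and their product is the list of all coordinatewise products $L\circ M$. Let $\|\mathbf L\|:=\sum_{L\in\mathbf L}L$. A secret with positive likelihoods is a list with $\|\mathbf L\|=\mathbf 1$, and $\theta^k$ is its $k$-th power.

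Write $\mathbf L\succeq_B\mathbf M$ if $\mathbf M$ is obtained from $\mathbf L$ by a stochastic matrix. Extend $H_\alpha$ to lists. For a state $i$ and a nonzero vector $\beta=(\beta_j)_{j\ne i}\ge0$, define
$$H^\infty_{i,\beta}(\mathbf L):=\max_{L\in\mathbf L}\prod_{j\ne i}\Big(\frac{L_i}{L_j}\Big)^{\beta_j},\qquad D_{i,\beta}(\mathbf L):=\sum_{L\in\mathbf L}L_i\sum_{j\ne i}\beta_j\log\frac{L_i}{L_j}.$$

We use two known results, for which we need some terminology. Consider a commutative semiring with a preorder $\succeq$ that is preserved by adding or multiplying by a common element.

- An element $\mathbf U\succeq1$ is *power universal* if $\mathbf L\succeq\mathbf M$ implies $\mathbf U^j\mathbf M\succeq\mathbf L$ for some $j$.
- A monotone homomorphism is *nondegenerate* if it strictly separates some comparable pair.
- Given a homomorphism $\|\cdot\|$ into $\mathbb R_+^n$, a *derivation at $i$* is an additive real function $\Delta$ with $\Delta(\mathbf{LM})=\Delta(\mathbf L)\|\mathbf M\|_i+\|\mathbf L\|_i\Delta(\mathbf M)$.

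**Fact 1** (Fritz 2021, Theorem 8.6, in the form used by Farooq et al. 2024)**.** *Suppose that sums and products of nonzero elements are nonzero, and that $\mathbf U$ is power universal. Suppose that $\|\cdot\|$ is a homomorphism onto $(0,\infty)^n\cup\{0\}$ with trivial kernel, and that two elements have the same image if and only if they are joined by a chain of comparable elements. Let $\mathbf L$ be power universal, and let $\|\mathbf M\|=\|\mathbf L\|$. Assume that $\mathbf L$ is ranked strictly above $\mathbf M$ by*

*(a) every nondegenerate monotone homomorphism with trivial kernel into $(\mathbb R_+,+,\times)$ or $(\mathbb R_+,\max,\times)$, each with the usual or the reversed order, and*

*(b) every monotone derivation $\Delta$, at any $i$, with $\Delta(\mathbf U)=1$.*

*Then $\mathbf L^j\succeq\mathbf M^j$ for all large $j$.*

**Fact 2** (Farooq et al. 2024)**.** *The semiring $(\mathcal S,\succeq_B)$ satisfies the structural assumptions of Fact 1, and every regular secret is power universal. The homomorphisms in (a) are:*

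- *$H_\alpha$ for $\alpha\in\mathcal A_1$, with the usual order;*
- *$H_\alpha$ for $\alpha\in\mathcal A_2\cup\mathcal A_3$, with the reversed order;*
- *$H^\infty_{i,\beta}$, with the usual order.*

*The derivations in (b) are of the form $D_{i,\beta}$, up to adding a function of $\|\cdot\|$.*

Extend each transport function to $\mathbb R_+^X$ by homogeneity of degree one. The extension is superadditive. Write $\mathbf L\succeq_P\mathbf M$ if $\|\mathbf L\|=\|\mathbf M\|$ and
$$\sum_{L\in\mathbf L}T(\lambda\circ L)\le\sum_{M\in\mathbf M}T(\lambda\circ M)$$
for all transport functions $T$ and all $\lambda\in(0,\infty)^X$. By Lemma 1, $\theta\succeq_P\theta'$ means that $\theta'$ is cheaper than $\theta$ at every prior.

**Lemma A.1.** *The semiring $(\mathcal S,\succeq_P)$ satisfies the structural assumptions of Fact 1, and every regular secret is power universal. Its homomorphisms in (a) and derivations in (b) are among those listed in Fact 2.*

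*Proof.* The preorder $\succeq_P$ contains $\succeq_B$ by superadditivity and homogeneity. It is clearly preserved by sums. It is preserved by products because multiplying all vectors by a common positive vector only changes $\lambda$.

Every nonempty list $\mathbf L$ satisfies $\mathbf L\succeq_B\{\|\mathbf L\|\}$, which gives the chain condition. Suppose that $\mathbf L\succeq_P\mathbf M$ and that $\mathbf U$ is a regular secret. By Fact 2, for some $j$,
$$\mathbf U^j\mathbf M\succeq_B\mathbf U^j\{\|\mathbf L\|\}\succeq_B\mathbf L.$$
So $\mathbf U$ is power universal for $\succeq_P$.

A map that is monotone for $\succeq_P$ is monotone for $\succeq_B$. If it is degenerate for $\succeq_B$, it depends only on $\|\cdot\|$, and so it is degenerate for $\succeq_P$. □

The next inequality is a form of the substitutes property of assignment problems (Shapley 1962). Let $e_x$ denote the unit vectors.

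**Lemma A.2.** *Fix a state $i$, and let $z_l=y_l(e_l-e_i)$ with $y_l\ge0$ for $l\ne i$. If $v$ and $v+\sum_lz_l$ are positive vectors, then every transport function satisfies*
$$T\Big(v+\sum_{l\ne i}z_l\Big)+(n-2)T(v)\le\sum_{l\ne i}T(v+z_l).$$

*Proof.* Normalize $v$ to be a probability vector. Let $z$ and $z'$ be sums of the $z_l$ over disjoint sets of indices. For every event $S$, both $z(S)$ and $z'(S)$ are nonnegative if $i\notin S$, and nonpositive if $i\in S$. So $(v+z)(S)$ and $(v+z')(S)$ lie between $v(S)$ and $(v+z+z')(S)$.

Hence the secret with equally likely posteriors $v+z$ and $v+z'$ is eventwise below the one with equally likely posteriors $v$ and $v+z+z'$. Theorem 2(i) and Lemma 1 give
$$T(v+z+z')+T(v)\le T(v+z)+T(v+z').$$
Applying this $n-2$ times proves the claim. □

The key step is a version of Example 2 with positive likelihoods.

**Lemma A.3.** *Let $n\ge3$ and $0<\varepsilon\le1/n$. Put $E_x=e_x+\varepsilon\mathbf 1$ and $\bar E=\sum_xE_x=(1+n\varepsilon)\mathbf 1$, and define*
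$$\mathbf L_\varepsilon=\{\bar E\}\cup\{(n^2-n-1)E_x:x\in X\},\qquad\mathbf M_\varepsilon=\{n(E_x+E_{x'}):x<x'\}.$$
*Then $\mathbf L_\varepsilon\succeq_P\mathbf M_\varepsilon$. For every $\alpha\in\mathcal A_3$, we have $H_\alpha(\mathbf L_\varepsilon)\ge1$, while $H_\alpha(\mathbf M_\varepsilon)\to0$ as $\varepsilon\to0$.*

*Proof.* Both lists sum to $(n^2-n)\bar E$. Fix $T$ and $\lambda$, and let $f(L)=T(\lambda\circ L)$. Let $i$ be a state with the largest $\lambda_i$. Then $\lambda\cdot E_i\ge\lambda\cdot E_x$ for all $x$, so
$$c:=\frac{\lambda\cdot\bar E}{\lambda\cdot E_i}\in[1,n].$$
Every coordinate $l\ne i$ of $\bar E-cE_i$ equals $y:=1+(n-c)\varepsilon\in[1,2]$, and $\lambda\cdot(\bar E-cE_i)=0$. With $\tau_l:=\lambda_l/\lambda_i\le1$, this gives
$$\bar E=cE_i+\sum_{l\ne i}y(e_l-\tau_le_i).$$
Let $W_l:=cE_i+y(e_l-\tau_le_i)$. Lemma A.2, applied to $v=\lambda\circ cE_i$ and $y_l=y\lambda_l$, yields
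$$f(\bar E)+(n-2)c\,f(E_i)\le\sum_{l\ne i}f(W_l).\tag{A.2}$$

Since $e_x=E_x-\varepsilon\mathbf 1$,
$$n(E_i+E_l)-W_l=(n-c+y\tau_l)E_i+(n-y)E_l+y(1-\tau_l)\varepsilon\mathbf 1.$$
This is a nonnegative combination of the $E_x$, because $\mathbf 1$ is. The vectors of $\mathbf M_\varepsilon$ that do not involve $i$ are such combinations too. Let $\nu_x$ be the total coefficient of $E_x$ in all these combinations. By superadditivity,
$$\sum_{M\in\mathbf M_\varepsilon}f(M)\ge\sum_{l\ne i}f(W_l)+\sum_x\nu_xf(E_x).\tag{A.3}$$

We have $\sum_lW_l=\bar E+(n-2)cE_i$, and the $E_x$ are linearly independent. Comparing totals therefore gives $\nu_x=n^2-n-1$ for $x\ne i$, and $\nu_i=n^2-n-1-(n-2)c$. Now (A.2) and (A.3) imply $\sum_{M\in\mathbf M_\varepsilon}f(M)\ge\sum_{L\in\mathbf L_\varepsilon}f(L)$, as required.

Finally, let $\alpha\in\mathcal A_3$. The vector $\bar E$ alone contributes $1+n\varepsilon$ to $H_\alpha(\mathbf L_\varepsilon)$. Each vector in $\mathbf M_\varepsilon$ has coordinates at most $n(1+2\varepsilon)$, and it equals $2n\varepsilon$ at some state with $\alpha_x>0$. So $H_\alpha(\mathbf M_\varepsilon)\to0$. □

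**Proof of Theorem 3.** (i) By Lemma A.3, no $H_\alpha$ with $\alpha\in\mathcal A_3$ is monotone for $\succeq_P$ in the reversed order. By Lemma A.1, it therefore suffices to check the strict inequalities of Fact 1 for the functionals
$$|\log H_\alpha|\quad(\alpha\in\mathcal A_1\cup\mathcal A_2),\qquad\log H^\infty_{i,\beta},\qquad D_{i,\beta}.$$
Each such functional $F$ is positive on regular secrets and additive over products of secrets.

We claim that $F(\theta)\ge\rho F(\theta')$ for each of them. For the first family this is (4). For the other two, let $\alpha(t)\in\mathcal A_1$ have coordinates $-t\beta_j$ at $j\ne i$. Then $t^{-1}\log H_{\alpha(t)}$ tends to $D_{i,\beta}$ as $t\to0$, and to $\log H^\infty_{i,\beta}$ as $t\to\infty$. The claim follows by taking limits.

Choose positive integers $a,b$ with $r<a/b<\rho$. Then $F(\theta^b)>F(\theta'^a)$ for every such $F$, and $\theta^b$ is regular. Fact 1 gives $\theta^{bj}\succeq_P\theta'^{aj}$ for all large $j$. For large $k$, the choice $j=\lfloor k/b\rfloor$ satisfies $aj\ge rk$. Since discarding observations is a garbling,
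$$\theta^k\succeq_P\theta^{bj}\succeq_P\theta'^{aj}\succeq_P\theta'^{\lfloor rk\rfloor}.$$

(ii) Suppose that there is no such prior and problem. By Lemma 2, (1) holds for $\theta^k$ and $\theta'^m$.

Let $\alpha\in\mathcal A_1$ be positive at $i$, with negative coordinates $-\beta_j$ for $j\in J$. Substituting $c_j=t_jL_i/L_j$ shows that
$$\int_{(0,\infty)^J}\Big(L_i-\sum_{j\in J}c_jL_j\Big)^+\prod_{j\in J}c_j^{\beta_j-1}\,dc=C\prod_xL_x^{\alpha_x},$$
where $C\in(0,\infty)$ does not depend on $L$. Hence $H_\alpha(\theta')^m\le H_\alpha(\theta)^k$.

For $t\in(0,1)$, we have
$$\int_0^\infty\min\{L_i,cL_j\}\,c^{-1-t}\,dc=\frac{L_i^{1-t}L_j^t}{t(1-t)},\qquad\min\{L_i,cL_j\}=L_i-(L_i-cL_j)^+.$$
Hence $H_\alpha(\theta')^m\ge H_\alpha(\theta)^k$ for $\alpha\in\mathcal A_2$.

In both cases the ratio in (4) is at least $m/k$. So $m\le\rho k$, a contradiction. □

**Proof of Corollary 2.** Lemma 2 and Theorem 3(ii) with $k=m=1$ give $\rho\ge1$. Now apply Theorem 3(i). □

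**Proof of Proposition 1.** Divide the vectors in $\mathbf L_\varepsilon$ and $\mathbf M_\varepsilon$ by $(n^2-n)(1+n\varepsilon)$. This gives regular secrets with $\theta\succeq_P\theta'$, so $\rho\ge1$ by Theorem 3(ii).

For uniform $\alpha$, we have $H_\alpha(\theta)\ge1/(n^2-n)$, while $H_\alpha(\theta')\to0$ as $\varepsilon\to0$. Garbling can only increase $H_\alpha$. So if $\theta'^m$ is a garbling of $\theta^k$, then
$$\frac mk\le\frac{\log(n^2-n)}{|\log H_\alpha(\theta')|},$$
which is below $\delta$ for small $\varepsilon$. □

### Many Individuals

**Proof of Theorem 4.** (i) For $k=1,\dots,K-1$, let
$$d_k=\ell_k-\ell_0,\qquad c_k=1-\frac kK,\qquad h_k=c_k+\frac{d_k}K.$$
Then $1\ge h_1\ge\dots\ge h_{K-1}\ge0$ pointwise. Draw independent uniform numbers $y_{\mathbf x}\in[0,1]$, one for each profile $\mathbf x\in X^N$. The events $S_k=\{\mathbf x:y_{\mathbf x}<h_k(x_1)\}$ are nested, so each draw $y$ defines a function $\Psi_y$ as in (3).

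Fix $p\in\Delta(X^N)$ with first marginal $p^1$. Over the draw of $y$, the variable $p(S_k)-c_k$ has mean $d_k\cdot p^1/K$ and variance at most $\|p\|_2^2/4$. Let $G(p)=\max_a\ell_a\cdot p^1-\ell_0\cdot p^1$. Then
$$\frac{G(p)}K\le\mathbb E_y[\Psi_y(p)]\le\frac{G(p)}K+\frac{\sqrt K}2\|p\|_2.$$
The first inequality is Jensen's. The second bounds the largest deviation from the means by the root of the sum of squared deviations.

By Lemmas 1 and 3, for every $y$ the expectation of $\Psi_y$ is weakly smaller under the profile of secrets $\theta'$ than under the profile of secrets $\theta$. Average over $y$, using the lower bound for $\theta'$ and the upper bound for $\theta$. The terms in $\ell_0$ cancel. The posterior given a profile of secrets is a product of independent individual posteriors, so its expected norm under $\theta$ is $\kappa^N$. This proves the inequality.

Suppose that $\theta'$ is cheaper for infinitely many $N$. If $\kappa<1$, then $W_{\theta'}\le W_\theta$ in every problem, and $\theta'$ is a garbling of $\theta$ by Blackwell's theorem. If $\kappa=1$, then $\theta$ reveals the state and every secret is a garbling of it. The converse follows by garbling each individual's secret separately.

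(ii) Let $\Lambda=\lambda^{\otimes N}$. For a nonempty proper $S\subset X^N$, the polynomial $p\mapsto p^{\otimes N}(S)$ is not constant on $\Delta(X)$: it lies in $(0,1)$ in the interior and in $\{0,1\}$ at the vertices. So we can choose $z$ with $\lambda\pm z\in\Delta(X)$ and $(\lambda+z)^{\otimes N}(S)\ne\Lambda(S)$ for all such $S$. Let $\theta$ induce the equally likely posteriors $\lambda\pm z$.

Under the profile of these secrets, every nontrivial event has a nonconstant posterior probability. Let $w_1,\dots,w_d$ be a basis of the zero-sum vectors on $X^N$. For small $b>0$, each binary secret with equally likely posteriors $\Lambda\pm b\,w_j$ is then eventwise below the profile. By Theorem 2, it is cheaper.

Since $n\ge3$, there is a zero-sum vector $z'$ that is not parallel to $z$. Let $\theta'$ induce the equally likely posteriors $\lambda\pm\varepsilon z'$. These lie outside the segment between the posteriors of $\theta$, so $\theta'$ is not a garbling of $\theta$.

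For small $\varepsilon$, the posterior given the profile of secrets $\theta'$ is $\Lambda+\sum_j\zeta_jw_j$, with $\mathbb E[\zeta_j]=0$ and $|\zeta_j|\le b/d$. By concavity, every transport function satisfies
$$\mathbb E\Big[T\Big(\Lambda+\sum_j\zeta_jw_j\Big)\Big]\ge\frac1d\sum_j\mathbb E\big[T(\Lambda+d\,\zeta_jw_j)\big]\ge\frac1d\sum_j\frac{T(\Lambda+b\,w_j)+T(\Lambda-b\,w_j)}2.$$
Each term in the last average is at least the expectation of $T$ under the profile of secrets $\theta$. Lemma 1 completes the proof. □

## References

Blackwell, D. (1953) "Equivalent Comparisons of Experiments," *Annals of Mathematical Statistics*, 24, 265–272.

Cavounidis, C., M. Furlan, and A. Georgiadis-Harris (2025) "If You Know You Know," arXiv:2506.12416.

Dvoretzky, A., A. Wald, and J. Wolfowitz (1951) "Elimination of Randomization in Certain Statistical Decision Procedures and Zero-Sum Two-Person Games," *Annals of Mathematical Statistics*, 22, 1–21.

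Ercan, E. (2026) "Vector Balancing in Convex Order," arXiv:2609.38228.

Farooq, M. U., T. Fritz, E. Haapasalo, and M. Tomamichel (2024) "Matrix Majorization in Large Samples," *IEEE Transactions on Information Theory*, 70 (5), 3118–3144.

Fritz, T. (2021) "Abstract Vergleichsstellensätze for Preordered Semifields and Semirings II," arXiv:2112.05949.

He, K., F. Sandomirskiy, and O. Tamuz (2023) "Private Private Information," arXiv:2112.14356.

Le Gouic, T., J.-M. Loubes, and P. Rigollet (2020) "Projection to Fairness in Statistical Learning," arXiv:2005.11720.

McFadden, D. (1981) "Econometric Models of Probabilistic Choice," in *Structural Analysis of Discrete Data with Econometric Applications*: MIT Press.

Mu, X., L. Pomatto, P. Strack, and O. Tamuz (2021) "From Blackwell Dominance in Large Samples to Rényi Divergences and Back Again," *Econometrica*, 89 (1), 475–506.

van Rooyen, B. (2026) "Beyond Blackwell: Constrained Data Processing Inequalities," arXiv:2611.00510.

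Rüschendorf, L. (1982) "Random Variables with Maximum Sums," *Advances in Applied Probability*, 14, 623–632.

Shapley, L. S. (1962) "Complements and Substitutes in the Optimal Assignment Problem," *Naval Research Logistics Quarterly*, 9, 45–48.

Shmaya, E. (2005) "Comparison of Information Structures and Completely Positive Maps," *Journal of Physics A*, 38, 9717–9727.

Strack, P. and K. H. Yang (2024) "Privacy-Preserving Signals," *Econometrica*, 92 (6), 1907–1938.

Torgersen, E. (1991) *Comparison of Statistical Experiments*: Cambridge University Press.

Xian, R., L. Yin, and H. Zhao (2023) "Fair and Optimal Classification via Post-Processing," arXiv:2211.01528.

Xu, Z. and W. Zhao (2025) "Privacy-Constrained Signals," arXiv:2511.21196.
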